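\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}\newcommand{\cV}{\mathcal V}
\newcommand{\bF}{\mathbf F}\newcommand{\bJ}{\mathbf J}
\newcommand{\bQ}{\mathbf Q}\newcommand{\bS}{\mathbf S}
\newcommand{\bZ}{\mathbf Z}\newcommand{\E}{\mathbb E}

\begin{document}
\title{Capacity Regions of Biometric Identification Systems With Noisy Enrollment and Unlabeled Past Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A discrete memoryless biometric identification system sees bio-data $X$ through a noisy enrollment $Y$ and a noisy probe $Z$. If it treats each probe in isolation, its identification and secrecy rates sum to at most $I(Y;Z)$. We determine what is gained from a log of earlier probes whose owners were never revealed. Suppose first that every individual visits once in each of $k-1$ randomly ordered rounds and must be identified at the $k$th visit. For conditionally i.i.d.\ probes, we characterize the capacity region of the identification, secrecy, template, and template privacy-leakage rates, both for a private log and for a public log with hidden visiting orders. The case $k=1$ is the region of Yachongka and Yagi (2019). For such a public log and arbitrarily correlated measurements, we characterize the region of identification and secrecy rates, which need not be convex. We then drop the rounds, for conditionally i.i.d.\ probes whose channel has distinct rows. The supremum of the sum rates achievable after a bounded number of visits per individual is $\min\{I(X;Y),I(X;Z)\}$. One system with a public log works for every fixed visiting sequence with subexponentially many visits per individual, even if the adversary knows the sequence.
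\end{abstract}

\section{Introduction}

Border gates, banks, and workplaces recognize people by comparing a fresh scan of a finger, iris, or face with records made at enrollment. Both scans are noisy. The noise of the fresh scan, called the probe, changes at every visit, whereas the noise of the enrollment stays in the database.

The information theory of the \emph{biometric identification system} (BIS) began with O'Sullivan and Schmid \cite{OS} and Willems et al.\ \cite{W}. The latter showed that about $2^{nI(Y;Z)}$ individuals can be distinguished from enrollments $Y^n$ and probes $Z^n$ of hidden bio-data $X^n$. Tuncel \cite{T} added compression of the enrollment into a template, and Ignatenko and Willems \cite{IW} added secret keys and privacy-leakage. G\"unl\"u and Kramer \cite{GK} treated a single individual with noisy enrollment and several probes. Yachongka and Yagi \cite{YY} found the joint trade-off among the identification, secrecy, template, and privacy-leakage rates under noisy enrollment; see \cite{YY2} for strong secrecy. Their region implies $R_I+R_S\le I(Y;Z)$ for the identification rate $R_I$ and the secrecy rate $R_S$.

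In these models the system forgets a visit as soon as it ends. A deployed system, however, meets the same people repeatedly and, as stressed in \cite{YY}, with unknown frequencies. Practical systems exploit this by updating the templates of visitors they have recognized \cite{R}. Above the rate $I(Y;Z)$ that procedure cannot start, since a first visit cannot be recognized reliably. Storing past probes also seems to conflict with secrecy, because a probe together with the database reveals the key.

We ask whether unlabeled visits can nevertheless compensate for a noisy enrollment. We study discrete memoryless sources under the following requirements:
\begin{enumerate}
\item the system is never told who made a visit;
\item each visit may leave an arbitrary entry in a log, chosen adaptively;
\item in the case of a \emph{public log}, the keys must be secret from an adversary who reads everything ever stored.
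\end{enumerate}

Theorems \ref{th1} and \ref{th2} concern identification after $k-1$ rounds of visits in hidden random orders. Theorem \ref{th1} gives the region of $(R_I,R_S)$ with a public log for every joint distribution of the measurements. Theorem \ref{th2} gives all four rates for conditionally i.i.d.\ probes, with a private or a public log. As in \cite{YY}, the template and privacy-leakage rates refer to the template only. Theorem \ref{th3} concerns arbitrary fixed visiting sequences with subexponentially many visits per individual. For conditionally i.i.d.\ probes whose channel has distinct rows, and with a bounded number of initial failures allowed per individual, the limit $I(Y;Z)$ is replaced by
\[
R_I+R_S\le\min\{I(X;Y),\,I(X;Z)\}.
\]
Thus the two noises no longer accumulate, and only the worse of them matters.

Two lines of work meet the coordinate axes of our regions. For a single individual, the past visits act as the helpers of Csisz\'ar and Narayan \cite{CN}, and we follow their idea of letting the receiver decode all measurements; see also \cite{CZ}. Without secrecy, the problem is one of database alignment \cite{CMK,SGE}. Wang and Hu \cite{WH} showed for Gaussian records that almost exact alignment of several lists is governed by the multivariate mutual information, or shared information. Romanov et al.\ \cite{RBO} showed that Gaussian mixtures with random centers are learned from unlabeled samples essentially as easily as from labeled ones below channel capacity. Our thresholds at $R_S=0$ are discrete counterparts of these phenomena.

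The contribution here is the trade-off between the axes. The log must let the decoder link the entries of one individual among exponentially many, yet reveal nothing about the key. To allocate its rates we use the Dilworth truncation of entropy, which also underlies info-clustering \cite{IC}. To prove secrecy we hide each entry among dummy entries. This device is the privacy blanket of Balle et al.\ \cite{BBGN}; anonymity as a cryptographic resource was studied in \cite{IKOS}.

Section \ref{sec2} describes the model and Section \ref{sec3} states the results. Sections \ref{sec4}--\ref{sec6} prove them, and Section \ref{sec7} concludes. The lemmas are proved in the appendices.

\section{System Model}\label{sec2}
\subsection{Notation}

Alphabets are finite, logarithms are to base two, and $[a,b]=\{a,\dots,b\}$. Set sizes such as $2^{nR}$ are rounded up. Fix $k\ge1$ and let $\cV=[0,k]$. The measurements of an individual are the enrollment $Z_0=Y$ and the probes $Z_1,\dots,Z_k$. We write $Z_\cC=(Z_l)_{l\in\cC}$ and $Z_{a:b}=Z_{[a,b]}$.

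For a partition $\cP$ of a set $\cB\subseteq\cV$, let
\[
I(\cP)=\sum_{\cC\in\cP}H(Z_\cC)-H(Z_\cB).
\]
If $0,k\in\cB$, put $\sigma(\cP)=1$ when $0$ and $k$ lie in different blocks, and $\sigma(\cP)=0$ otherwise. Given a rate $R\ge0$, define
\[
h(\cC)=H(Z_\cC)-R,\qquad h(\cP)=\sum_{\cC\in\cP}h(\cC),\qquad
\hat h(\cB)=\min_{\cP\text{ partition of }\cB}h(\cP),
\]
with $\hat h(\emptyset)=0$. The function $\hat h$ is the \emph{Dilworth truncation} of $h$. For a partition $\cP$ of $\cB$,
\begin{equation}\label{id}
h(\cP)-h(\cB)=I(\cP)-(|\cP|-1)R.
\end{equation}

The typical set $\cT$ consists of all $z^n_\cV$ with $|-\frac1n\log P(z^n_\cC)-H(Z_\cC)|\le\epsilon$ for every nonempty $\cC\subseteq\cV$. It has at most $2^{n(H(Z_\cV)+\epsilon)}$ elements, and its complement has exponentially small probability.

\subsection{Model Descriptions}

Individual $i\in[1,M_I]$ has sequences $(X^n_i,Y^n_i,Z^n_{1,i},\dots,Z^n_{k,i})$, drawn i.i.d.\ from $P_{XYZ_{1:k}}$ and independently of the other individuals. We say that the probes are \emph{conditionally i.i.d.} if
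\begin{equation}\label{ciid}
P_{XYZ_{1:k}}(x,y,z_{1:k})=P_X(x)P_{Y|X}(y|x)\prod_{l=1}^kP_{Z|X}(z_l|x).
\end{equation}

\noindent(I) \emph{Enrollment Phase}: The encoder computes a template and a secret key, $(J(i),S(i))=f(Y^n_i)\in[1,M_J]\times[1,M_S]$. The database is $\bJ=(J(1),\dots,J(M_I))$. The keys $\bS=(S(1),\dots,S(M_I))$ are not stored.

\medskip
\noindent(II) \emph{Visiting Phase}: Let $\pi_1,\dots,\pi_{k-1}$ be uniform permutations of $[1,M_I]$, independent of each other and of the sources. In slot $t$ of round $l\in[1,k-1]$, the system observes $Z^n_{l,\pi_l(t)}$ but not $\pi_l(t)$. It appends one entry, of any size, to the log. The entry may depend on the probe, the database, all earlier entries, and fresh private randomness. The probe and the randomness are then erased. We write $\bF$ for the database together with the log.

\medskip
\noindent(III) \emph{Identification Phase}: An unknown individual $w$ presents $Z^n_{k,w}$, and the decoder outputs an estimate $g(Z^n_{k,w},\bF)$ of $(w,S(w))$.

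\section{Definitions and Main Results}\label{sec3}

\begin{definition}\label{def1}
A nonnegative tuple $(R_I,R_S,R_J,R_L)$ is \emph{achievable with a private log} if, for every $\delta>0$ and all large $n$, some system satisfies, for all $i$,
\begin{align}
\Pr\{g(Z^n_{k,i},\bF)\ne(i,S(i))\}&\le\delta,\label{c1}\\
\log M_I&\ge n(R_I-\delta),\label{c2}\\
H(S(i))+\delta\ge\log M_S&\ge n(R_S-\delta),\label{c3}\\
\log M_J&\le n(R_J+\delta),\label{c4}\\
I(X^n_i;J(i))&\le n(R_L+\delta),\label{c5}\\
I(S(i);J(i))&\le\delta.\label{c6}
\end{align}
It is \emph{achievable with a public log} if \eqref{c6} can be strengthened to
\begin{equation}\label{c7}
I\big(S(i);\bF,(S(j))_{j\ne i}\big)\le\delta.
\end{equation}
In each case, the capacity region is the set of achievable tuples.
\end{definition}

\begin{remark}
Conditions \eqref{c6} and \eqref{c7} are strong secrecy conditions. Our converses remain valid with $n\delta$ on their right-hand sides. The adversary in \eqref{c7} does not see the visiting orders. Conditions \eqref{c4} and \eqref{c5} do not restrict the log, so a public log may reveal more about $X^n_i$ than the template does.
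\end{remark}

\begin{theorem}\label{th1}
For any $P_{XYZ_{1:k}}$, the set of pairs $(R_I,R_S)$ achievable with a public log, with $R_J$ and $R_L$ unconstrained, is the union of the polygons
\begin{equation}\label{poly}
\cA(\cB)=\big\{(R_I,R_S)\in\mathbb R_+^2:\ (|\cP|-1)R_I+\sigma(\cP)R_S\le I(\cP)\ \text{ for every partition $\cP$ of $\cB$}\big\}
\end{equation}
over all $\cB$ with $\{0,k\}\subseteq\cB\subseteq\cV$.
\end{theorem}

Here $\cB$ is the set of measurements in use. Linking the blocks of $\cP$ requires $|\cP|-1$ searches through the population, each of which consumes $R_I$ of the dependence $I(\cP)$. The key consumes a further $R_S$ when $\cP$ separates the enrollment from the final probe.

\begin{remark}
The region need not be convex. Let $A$ consist of three fair bits and let $B,B'$ be two more, all independent. Take $k=2$, $Y=(A,B)$, $Z_1=(B,B')$, and $Z_2=(A,B')$. The largest secrecy rate is $4-R_I$ for $R_I\le1$, $5-2R_I$ for $1\le R_I\le2$, and $3-R_I$ for $2\le R_I\le3$.
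\end{remark}

For conditionally i.i.d.\ probes, define
\[
\Gamma_k=kH(Z)-H(Z_{1:k}),\qquad a_k(R)=\max\{R,\ kR-\Gamma_k\}.
\]

\begin{theorem}\label{th2}
Assume \eqref{ciid}. The capacity region with a private log consists of the nonnegative tuples for which some $U$ with $U-Y-(X,Z_{1:k})$ and $|\mathcal U|\le|\mathcal Y|+3$ satisfies
\begin{align}
R_S+a_k(R_I)&\le I(Z_{1:k};U),\label{r1}\\
R_J&\ge I(Y;U)-I(Z_{1:k};U)+a_k(R_I),\label{r2}\\
R_L&\ge I(X;U)-I(Z_{1:k};U)+a_k(R_I).\label{r3}
\end{align}
The capacity region with a public log is obtained by requiring, for the same $U$, that also
\begin{equation}\label{r4}
R_I+R_S\le I(Z_k;U,Z_{1:k-1}).
\end{equation}
\end{theorem}

For $k=1$, both regions equal that of \cite[Theorem 1]{YY}. If the visits in a private log were labeled, that theorem would apply with $Z_{1:k}$ as the probe. Hence the absence of labels only replaces $R_I$ by $a_k(R_I)$, and it costs nothing when $(k-1)R_I\le\Gamma_k$. Publishing the log costs exactly the constraint \eqref{r4}.

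We next remove the rounds. Fix integers $L_n\to\infty$ with $\log L_n=o(n)$. A \emph{visiting sequence} is any deterministic sequence of individuals in which no one appears more than $L_n$ times. Each visit of $i$ produces a fresh output of $P_{Z|X}$ with input $X^n_i$. The system does not know the sequence. At each visit it outputs an estimate and appends an entry, using only the current probe, the stored data, and fresh randomness.

\begin{definition}\label{def2}
A nonnegative pair $(R_I,R_S)$ is \emph{achievable online} if there is an integer $k$ such that, for every $\delta>0$ and all large $n$, a single system satisfies \eqref{c2}, \eqref{c3}, and the following for every visiting sequence and every $i$:
\begin{enumerate}
\item with probability at least $1-\delta$, the output is $(i,S(i))$ at all visits of $i$ from the $k$th onward;
\item \eqref{c7} holds, where $\bF$ is all data stored by the end of the sequence.
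\end{enumerate}
\end{definition}

Since the sequence is fixed in the second condition, the adversary may know who made each visit.

\begin{theorem}\label{th3}
Suppose that the probes are conditionally i.i.d.\ and that the distributions $P_{Z|X}(\cdot|x)$ are distinct. The closure of the set of pairs achievable online is
\[
\big\{(R_I,R_S)\in\mathbb R_+^2:\ R_I+R_S\le\min\{I(X;Y),I(X;Z)\}\big\}.
\]
\end{theorem}

As a numerical example, take the setting of \cite{YY}: $X$ is a fair bit and both channels are binary symmetric with crossover probability $0.1$. The largest identification rate in Theorem \ref{th2} is as follows.
\begin{center}
\begin{tabular}{c|ccccc}
$k$&1&2&3&10&$\to\infty$\\\hline
$\max R_I$&0.320&0.365&0.401&0.484&0.531
\end{tabular}
\end{center}
With a public log, a single earlier visit enlarges the triangle $R_I+R_S\le0.320$ to the polygon given by $R_I+R_S\le0.411$ and $2R_I+R_S\le0.731$.

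\section{Proof of Theorem \ref{th1}}\label{sec4}

We abbreviate $M_I$ to $M$ in all proofs.

\subsection{Achievability (Direct) Part}

Let $(R_I,R_S)\in\cA(\cB)$. We first reduce to positive rates. The origin is trivially achievable. If $R_I>0$, then $(R_I-\tau,R_S+\tau)\in\cA(\cB)$ for small $\tau>0$, because $|\cP|-1\ge\sigma(\cP)$. If $R_I=0<R_S$, take $\cB$ minimal. Then $I(\cP)>0$ whenever $|\cP|\ge2$. Indeed, otherwise $\sigma(\cP)=0$, and the block containing $0$ and $k$ is independent of the others and could replace $\cB$. Hence $(\tau,R_S-k\tau)\in\cA(\cB)$ for small $\tau>0$.

The achievable set is closed, so we may assume $R:=R_I>0$ and $R_S>0$. By leaving the rounds outside $\cB$ blank, we may also assume $\cB=\cV$. Then \eqref{id} and \eqref{poly} give
\begin{equation}\label{gap}
h(\cP)\ge h(\cV)+\sigma(\cP)R_S\quad\text{for every partition $\cP$ of $\cV$.}
\end{equation}

\begin{lemma}\label{rates}
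Under \eqref{gap}, there are $r_0,\dots,r_{k-1}\ge0$ with $r_0=h(\cV)-\hat h([1,k])$ such that the sums $r(\cE)=\sum_{l\in\cE}r_l$ satisfy
\begin{equation}\label{sand}
h(\cV)-\hat h(\cV\setminus\cE)\ \le\ r(\cE)\ \le\ \hat h(\cE)-R_S\mathbf 1\{0\in\cE\}\qquad\text{for all }\cE\subseteq[0,k-1].
\end{equation}
\end{lemma}
\noindent(Proof) See Appendix \ref{apA}.

\medskip
The lower bounds in \eqref{sand} will give reliability, and the upper bounds will give secrecy. Choose $\eta>0$ with $(k+1)\eta<\min\{R,R_S\}$, and choose $\epsilon$ with $(k+2)\epsilon=\eta/2$. Set
\begin{equation}\label{par}
M=2^{nR},\qquad M_S=2^{n(R_S-(k+1)\eta)},\qquad K_l=2^{n(r_l+R+\eta)},\qquad M_J=K_0.
\end{equation}

\noindent\emph{Random Code Generation}: Draw independent, uniformly random maps $\phi_l:\mathcal Z_l^n\to[1,K_l]$ for $l\in[0,k-1]$, and $\psi:\mathcal Y^n\to[1,M_S]$. Let $\phi_k$ be the identity.

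\medskip
\noindent\emph{Encoding (Enrollment and Visits)}: Set $J(i)=\phi_0(Y^n_i)$ and $S(i)=\psi(Y^n_i)$. At a visit in round $l$, toss a private coin. With probability $1-1/n$, append the \emph{genuine} entry, which is $\phi_l$ applied to the probe. Otherwise append a \emph{dummy} entry, uniform on $[1,K_l]$.

\medskip
\noindent\emph{Decoding (Identification)}: Search for $z^n_\cV\in\cT$ and an index $i_0$ such that $z^n_k$ is the probe, $\phi_0(z^n_0)=J(i_0)$, and $\phi_l(z^n_l)$ occurs in round $l$ of the log for every $l\in[1,k-1]$. Output $(i_0,\psi(z_0^n))$ for any solution.

\medskip
\noindent\emph{Analysis of Error Probability}: Let $E_{l,i}$ be the entry left by individual $i$ in round $l$. We also count $E_{0,i}=\phi_0(Y^n_i)$ and $E_{k,i}=Z^n_{k,i}$ as genuine entries. A \emph{match} consists of indices $(i_l)_{l\in\cV}$ and a tuple $z^n_\cV\in\cT$ such that $\phi_l(z^n_l)=E_{l,i_l}$ for all $l$. Let $\cD$ be the set of $l$ for which $E_{l,i_l}$ is genuine and $z^n_l=Z^n_{l,i_l}$. The \emph{pattern} of the match is the partition of $\cD$ that groups $l$ and $l'$ together when $i_l=i_{l'}$. Note that $k\in\cD$.

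\begin{lemma}\label{count}
For any $M$ and $K_l$, the expected number of matches with $i_k=w$ and a given pattern $\cP$ on $\cD$ is at most
\[
2^{n\left(H(Z_\cV)-\sum_{\cC\in\cP}H(Z_\cC)+(k+2)\epsilon\right)}\,M^{|\cP|-1}\prod_{l\notin\cD}\frac M{K_l}.
\]
The bound also holds, with $\cD=\cV$, when all $\phi_l$ are identities and all entries are genuine.
\end{lemma}
\noindent(Proof) See Appendix \ref{apB}.

\medskip
The decoder has a solution unless the measurements of $w$ are atypical or $w$ left a dummy. These events have probability tending to zero. A solution yields $(w,Y^n_w)$ if its pattern has $0$ and $k$ in one block. By Lemma \ref{count} and \eqref{par}, the expected number of matches with any other given pattern has exponent at most
\[
h(\cV)-h(\cP)-r(\cV\setminus\cD)-\eta|\cV\setminus\cD|+\eta/2.
\]
If $\cD\ne\cV$, this is at most $-\eta/2$, by $h(\cP)\ge\hat h(\cD)$ and \eqref{sand}. If $\cD=\cV$, then $\sigma(\cP)=1$, and it is at most $-R_S+\eta/2<0$ by \eqref{gap}. Thus the decoder recovers $(w,Y^n_w)$ with probability tending to one.

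\medskip
\noindent\emph{Analysis of Secrecy}: The following lemma extends the usual uniformity property of random binning \cite{YAG} to bin indices hidden in lists.

\begin{lemma}\label{hide}
Let $(Z^n_l)_l$ be finitely many jointly i.i.d.\ sequences, and let $\phi_l$ be independent, uniformly random maps into $[1,K_l]$. Independently for each $l$, form a list of length $N_l$ that has $\phi_l(Z^n_l)$ in a uniform position and independent uniform symbols elsewhere. Let $\Delta$ be the relative entropy of the joint law of the lists, given the maps, from the uniform law. Then
\begin{equation}\label{kl}
\E\Delta\le\E\log\Big(1+\sum_{\cD\ne\emptyset}P(Z^n_\cD)\prod_{l\in\cD}\frac{K_l}{N_l}\Big).
\end{equation}
In particular, $\E\Delta$ is exponentially small if, for a fixed $\gamma>0$, $\prod_{l\in\cD}K_l/N_l\le2^{n(H(Z_\cD)-\gamma)}$ for all nonempty $\cD$.
\end{lemma}
\noindent(Proof) See Appendix \ref{apB}.

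\medskip
Fix $i$. Reveal to the adversary all coins, the measurements of all other individuals, and the slots of their genuine entries. This information is independent of the measurements of $i$. In round $l$ there remain $N_l=1+\mathrm{Bin}(M-1,1/n)$ slots. The slot of $i$ is uniform among them, and the others hold dummies. A round in which $i$ left a dummy gives an independent uniform list and can be omitted.

Apply Lemma \ref{hide} to the remaining lists. For $l=0$, use the single map $(\phi_0,\psi)$, of range $K_0M_S$, and $N_0=1$. For every code,
\begin{equation}\label{def}
\log M_S-H\big(S(i)\mid\bF,(S(j))_{j\ne i}\big)
\end{equation}
is at most the average of $\Delta$ over the revealed information.

By Chebyshev's inequality, $N_l\ge M/(2n)$ for all $l\in[1,k-1]$ except with probability $O(n/M)$. On the exceptional event, \eqref{kl} is $O(n)$. Outside it, the product for a nonempty $\cD\subseteq[0,k-1]$ has exponent at most
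\[
\begin{cases}
r(\cD)+R+R_S+(|\cD|-k-1)\eta,&0\in\cD,\\
r(\cD)+|\cD|\eta,&0\notin\cD.
\end{cases}
\]
Both values are at most $H(Z_\cD)-\eta$, by \eqref{sand}, $\hat h(\cD)\le H(Z_\cD)-R$, and $(k+1)\eta<R$. Hence the mean of \eqref{def} over the code tends to zero.

The quantity \eqref{def} is the sum of $\log M_S-H(S(i))$ and the leakage in \eqref{c7}. For a fixed code, neither it nor the error probability depends on the individual. Markov's inequality therefore gives one code for which both vanish. Taking $\eta$ small completes the direct part.\qed

\subsection{Converse Part}

Consider a system satisfying \eqref{c1}--\eqref{c3} and \eqref{c7}, and put $R=\frac1n\log M$. Here $o(1)$ denotes terms that vanish as $n\to\infty$ and then $\delta,\epsilon\downarrow0$. Fano's inequality for a uniformly chosen individual gives $(1-\delta)\log M\le1+n\log|\mathcal Z_k|$. Also, $\log M_S\le n\log|\mathcal Y|+\delta$. So both rates are bounded.

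Let $\pi_0$ be the identity and let $\pi_k$ be a further independent uniform permutation. Define the lists $\bZ_l=(Z^n_{l,\pi_l(t)})_{t=1}^M$ and $\bZ_\cC=(\bZ_l)_{l\in\cC}$. Running the decoder on each element of $\bZ_k$ and applying Fano's inequality gives
\begin{equation}\label{fano}
H(\pi_k,\bS\mid\bZ_k,\bF)\le M(1+\delta\log MM_S)=Mn\,o(1).
\end{equation}

\noindent\emph{Analysis of Secrecy Rate}: Let $\cE\subset\cV$ contain $0$ but not $k$. Then $\bF$ is the transcript of a public discussion between two parties holding $\bZ_\cE$ and $\bZ_{\cV\setminus\cE}$. Conditioning on a message produced by one party cannot increase their mutual information \cite{Ma,AC}. The keys are independent of each other and are functions of $\bZ_0$. By \eqref{c7} and the chain rule, $I(\bS;\bF)=Mn\,o(1)$. Using \eqref{fano}, we obtain
\begin{equation}\label{cut}
Mn(R_S-o(1))\le I(\bS;\bZ_{\cV\setminus\cE}\mid\bF)\le I(\bZ_\cE;\bZ_{\cV\setminus\cE}\mid\bF)\le I(\bZ_\cE;\bZ_{\cV\setminus\cE}).
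\end{equation}

\noindent\emph{Analysis of the Entropy of the Lists}: Given their $|\cC|-1$ relative orders, the lists indexed by $\cC$ form $M$ independent copies of $Z_\cC^n$. Therefore
\begin{equation}\label{up}
H(\bZ_\cC)\le MnH(Z_\cC)+(|\cC|-1)\log M!\le Mn\big(h(\cC)+|\cC|R\big).
\end{equation}
For a lower bound, write
\begin{equation}\label{split}
H(\bZ_\cV)=MnH(Z_\cV)+k\log M!-H(\pi_k\mid\bZ_\cV)-H(\pi_1,\dots,\pi_{k-1}\mid\bZ_\cV,\pi_k).
\end{equation}
Since $\bF$ is generated from $\bZ_\cV$ and independent randomness, \eqref{fano} gives $H(\pi_k\mid\bZ_\cV)=Mn\,o(1)$.

Let $\cP^*$ minimize $h(\cP)$ among the partitions of $\cV$ with $\sigma(\cP)=0$. In particular, $h(\cP^*)\le h(\cV)$. Given $(\bZ_\cV,\pi_k)$ and an individual $i$, list the slot tuples $(t_1,\dots,t_{k-1})$ whose probes are typical together with $(Y^n_i,Z^n_{k,i})$. These are the matches with identity maps and $i_0=i_k=i$. By Lemma \ref{count}, their expected number is at most $2^{n(h(\cV)-h(\cP^*)+o(1))}$.

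The true slots of $i$ are listed unless the measurements of $i$ are atypical. By Fano's inequality for lists and Jensen's inequality, their conditional entropy is at most $n(h(\cV)-h(\cP^*)+o(1))$. Summing over $i$ bounds the last term of \eqref{split}. Since $\log M!\ge M\log(M/e)$, we get
\begin{equation}\label{low}
H(\bZ_\cV)\ge Mn\big(h(\cP^*)+(k+1)R-o(1)\big).
\end{equation}

Now let $\cP$ be a partition of $\cV$ with $\sigma(\cP)=1$, and let $\cE$ be its block containing $0$. Subadditivity of entropy, \eqref{cut}, \eqref{up}, and \eqref{low} give $R_S\le h(\cP)-h(\cP^*)+o(1)$. Pass to a subsequence on which $\cP^*$ is constant and $R$ converges to some $\bar R\ge R_I$. At $R=\bar R$,
\[
h(\cP)-h(\cP^*)\ge\sigma(\cP)R_S\quad\text{for every partition $\cP$ of $\cV$.}
\]
Let $\cB$ be the block of $\cP^*$ containing $0$ and $k$. Apply the last inequality to the partitions obtained from $\cP^*$ by splitting $\cB$. By \eqref{id}, $(\bar R,R_S)\in\cA(\cB)$, and hence $(R_I,R_S)\in\cA(\cB)$.\qed

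\section{Proof of Theorem \ref{th2}}\label{sec5}
\subsection{Achievability (Direct) Part}

We use two lemmas. The first reduces \eqref{poly} to three inequalities. The second is a standard quantization step.

\begin{lemma}\label{sym}
Suppose that the law of $Z_\cV$ is invariant under permutations of $Z_1,\dots,Z_k$. Then $\hat h([1,k])=H(Z_{1:k})-a_k(R)$, and the minimum of $h(\cP)-h(\cV)$ over partitions of $\cV$ with $|\cP|\ge2$ equals
\[
\min\big\{I(Z_0;Z_{1:k})-a_k(R),\ I(Z_k;Z_{0:k-1})-R\big\}.
\]
If the first of these two terms is positive, so is the second.
\end{lemma}
\noindent(Proof) See Appendix \ref{apC}.

\begin{lemma}\label{quant}
If $U-Y-(X,Z_{1:k})$ and $\xi>0$, there are an integer $b$ and a function $Q$ of $Y^b$ such that $|\frac1bI(Q;\Omega^b)-I(U;\Omega)|\le\xi$ for each $\Omega\in\{X,Y,Z_{1:k-1},Z_{1:k}\}$.
\end{lemma}
\noindent(Proof) See Appendix \ref{apD}.

\medskip
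If $I(Z_{1:k};U)=0$, then $R_I=R_S=0$ and there is nothing to prove. Otherwise the right-hand side of \eqref{r4} is also positive, since the chain rule and symmetry give $I(Z_{1:k};U)\le kI(Z_k;U,Z_{1:k-1})$. We may therefore assume that $R:=R_I$ and $R_S$ are positive and that the required inequalities are strict. Treating $b$ letters as one multiplies the rates and $\Gamma_k$ by $b$. By Lemma \ref{quant}, it thus suffices to handle the case where $U$ is a function of $Y$. We then use $U$ in place of $Y$ as the measurement $Z_0$.

\medskip
\noindent\emph{Public Log}: By \eqref{r1}, \eqref{r4}, and Lemma \ref{sym}, condition \eqref{gap} holds. Use the code of Section \ref{sec4}. By Lemmas \ref{rates} and \ref{sym}, its template rate is
\begin{equation}\label{temp}
r_0+R+\eta=H(U\mid Z_{1:k})+a_k(R)+\eta,
\end{equation}
which is the right-hand side of \eqref{r2} plus $\eta$.

\medskip
\noindent\emph{Private Log}: By \eqref{r1} and the last part of Lemma \ref{sym}, condition \eqref{gap} holds with some $\tau>0$ in place of $R_S$. The resulting code has template rate \eqref{temp} and recovers $(w,U^n_w)$. Replace its key map $\psi$ by a random map of rate $R_S-2\eta$. By \eqref{r1}, the template and key rates sum to at most $H(U)-\eta$. Lemma \ref{hide}, applied to one list of length one, gives \eqref{c3} and \eqref{c6}.

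\medskip
\noindent\emph{Analysis of Privacy-Leakage Rate}: In both cases, the rate \eqref{temp} exceeds $H(U|X)$. The random binning proof of the Slepian--Wolf theorem \cite{EK} and Fano's inequality show that $\frac1nH(U^n\mid J,X^n)\to0$ on average over the code. Moreover,
\[
I(X^n;J)\le\log M_J-nH(U|X)+H(U^n\mid J,X^n).
\]
With \eqref{temp}, the leakage rate is at most the right-hand side of \eqref{r3} plus $\eta+o(1)$. Markov's inequality selects a code meeting all conditions at once.\qed

\subsection{Converse Part}

We keep the notation of the converse in Section \ref{sec4}. Write $Q=(J,S)=f(Y^n)$ for a generic individual, and $\bQ=(\bJ,\bS)$.

\medskip
\noindent\emph{Analysis of Identification Rate}: The log is generated from $(\bJ,\bZ_{1:k-1})$ and independent randomness. Hence \eqref{fano}, which does not use secrecy, gives $H(\pi_k\mid\bJ,\bZ_{1:k})=Mn\,o(1)$. Under \eqref{ciid} the rounds are exchangeable, so the same holds for every $\pi_l$. For $A\in\{J,Q\}$, with corresponding list $\mathbf A$, it follows that
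\begin{equation}\label{low2}
H(\mathbf A,\bZ_{1:k})\ge M\,H(A,Z^n_{1:k})+Mn(kR-o(1)).
\end{equation}
On the other hand, \eqref{up} and Lemma \ref{sym} give
\[
H(\bJ,\bZ_{1:k})\le M\,H(J)+Mn\big(H(Z_{1:k})-a_k(R)+kR\big).
\]
Comparing the two bounds, we find
\begin{equation}\label{link}
I(J;Z^n_{1:k})\ge n(a_k(R)-o(1)).
\end{equation}

\noindent\emph{Analysis of Secrecy Rate}: The output for individual $w$ is a function of $(J(w),Z^n_{1:k,w})$ and of variables independent of the data of $w$. Thus Fano's inequality gives $H(S\mid J,Z^n_{1:k})=n\,o(1)$. By \eqref{c3}, \eqref{c6}, and \eqref{link},
\begin{equation}\label{m1}
n(R_S+a_k(R)-o(1))\le I(S;Z^n_{1:k}\mid J)+I(J;Z^n_{1:k})=I(Q;Z^n_{1:k}).
\end{equation}

\noindent\emph{Analyses of Template and Privacy-Leakage Rates}: For $\Omega\in\{X,Y\}$, we have $J-\Omega^n-Z^n_{1:k}$. Therefore
\begin{equation}\label{m2}
I(J;\Omega^n)=I(J;Z^n_{1:k})+I(J;\Omega^n\mid Z^n_{1:k})\ge n(a_k(R)-o(1))+I(Q;\Omega^n\mid Z^n_{1:k}).
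\end{equation}
The left-hand side is at most $n(R_J+\delta)$ for $\Omega=Y$, and at most $n(R_L+\delta)$ for $\Omega=X$.

\medskip
\noindent\emph{Analysis of the Public Log}: The system uses the enrollments only through $\bQ$. Hence \eqref{cut} holds with $\bQ$ in place of $\bZ_0$. Take $\cE=[0,k-1]$. As in \eqref{up}, $H(\bQ,\bZ_{1:k-1})\le M\,H(Q,Z^n_{1:k-1})+(k-1)MnR$. Together with \eqref{low2}, this gives
\begin{equation}\label{m3}
n(R+R_S-o(1))\le I(Z^n_k;Q,Z^n_{1:k-1}).
\end{equation}

A single auxiliary variable handles all these bounds.

\begin{lemma}\label{single}
Assume \eqref{ciid}. For every function $Q$ of $Y^n$, there is a $U$ with $U-Y-(X,Z_{1:k})$ and $|\mathcal U|\le|\mathcal Y|+3$ such that
\begin{align*}
I(Q;Z^n_{1:k})&\le nI(U;Z_{1:k}),\\
I(Z^n_k;Q,Z^n_{1:k-1})&\le nI(Z_k;U,Z_{1:k-1}),\\
I(Q;\Omega^n\mid Z^n_{1:k})&\ge n\big(I(U;\Omega)-I(U;Z_{1:k})\big),\qquad\Omega\in\{X,Y\}.
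\end{align*}
\end{lemma}
\noindent(Proof) See Appendix \ref{apE}.

\medskip
Insert these inequalities into \eqref{m1}--\eqref{m3}. The function $a_k$ is continuous and increasing, $R\ge R_I-\delta$, and the set of test channels $P_{U|Y}$ is compact. In the limit we obtain \eqref{r1}--\eqref{r3}, and also \eqref{r4} for a public log.\qed

\section{Proof of Theorem \ref{th3}}\label{sec6}
\subsection{Achievability (Direct) Part}

Let $C=\min\{I(X;Y),I(X;Z)\}$. The case $C=0$ is trivial. Take positive rates with $R_I+R_S<C$, and choose $\lambda\in(0,1)$ such that $R'_I=R_I/\lambda$ and $R'_S=R_S/(1-\lambda)$ are both less than $C$.

Since the rows of $P_{Z|X}$ are distinct, $H(X|Z_{1:k})\to0$ as $k\to\infty$. Hence $I(Y;Z_{1:k})\to I(X;Y)$ and $I(Z_k;Z_{1:k-1})\to I(X;Z)$. Also, $\Gamma_k/k=I(X;Z)-I(X;Z_{1:k})/k\to I(X;Z)$. Fix $k\ge2$ such that
\begin{equation}\label{bigk}
\min\{I(Y;Z_{1:k}),\ I(Z_k;Z_{1:k-1}),\ \Gamma_k/k\}>\max\{R'_I,R'_S\}.
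\end{equation}

\noindent\emph{Encoding and Decoding}: Let $M=2^{nR_I}$. Split each sequence into a \emph{head} of $\lceil\lambda n\rceil$ letters and a \emph{tail}. Rates of maps are measured per tail letter. For small $\eta>0$, put
\[
\rho_0=H(Y|Z_{1:k})+\eta,\qquad\rho=\frac{H(Z_{1:k-1}|Z_k)}{k-1}+\eta.
\]
Draw random maps $\phi_0$ and $\psi$ on enrollment tails, of rates $\rho_0$ and $R'_S$. The template consists of the head of $Y^n_i$ and $\phi_0$ of its tail. The key is $\psi$ of the tail.

At a visit, search for a template and $k-1$ distinct nonblank entries whose heads are typical together with the head of the probe.
\begin{itemize}
\item If the search fails, draw a fresh random map of rate $\rho$. Append the head of the probe, the map, and its value on the tail.
\item If the search succeeds, take any solution. Find typical tails consistent with its $k$ map values and with the tail of the probe. Output the index of the template and $\psi$ of the decoded enrollment tail, and append a blank.
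\end{itemize}

\noindent\emph{Analysis of Error Probability}: Fix a visiting sequence, an individual $i$, and one visit of $i$. Consider all choices of a template and $k-1$ distinct other visits, logged or not, that do not all belong to $i$. Their owners define a partition $\cP$ of $\cV$ with $|\cP|\ge2$. At most $M^{|\cP|-1}L_n^{k-1}$ choices give a particular $\cP$. As in Lemma \ref{count}, each has typical heads with probability at most $2^{-\lceil\lambda n\rceil(I(\cP)-(k+2)\epsilon)}$. By \eqref{bigk} and Lemma \ref{sym}, $I(\cP)>(|\cP|-1)R'_I$.

Take $\epsilon$ small and apply a union bound over the at most $L_n$ visits of $i$. Except with exponentially small probability, no such false choice is typical at any visit of $i$, and the template and first $k-1$ visits of $i$ have heads typical with that of each later visit. Call this event $\mathcal G_i$. On $\mathcal G_i$, the first $k-1$ visits of $i$ are logged. Every later visit finds exactly these entries and the template of $i$, and leaves a blank.

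The event $\mathcal G_i$ and all search outcomes depend only on heads, so they are independent of the tails and the maps. The function $c\mapsto H(Z_{1:c}|Z_{c+1:k})$ is convex and vanishes at $0$. Hence, for $c\in[0,k-1]$,
\[
c\rho\ge H(Z_{1:c}|Z_{c+1:k})+c\eta,\qquad\rho_0+c\rho\ge H(Y,Z_{1:c}|Z_{c+1:k})+\eta.
\]
These imply the Slepian--Wolf conditions with side information $Z_k$. By Lemma \ref{count} with $M=1$, each tail decoding fails with exponentially small probability. This remains true after a union bound over $L_n$ visits.

\medskip
\noindent\emph{Analysis of Secrecy}: Reveal all heads, all maps, and the tails of all other individuals. On $\mathcal G_i$, the only stored data that depend on the tails of $i$ are $k$ map values. We check the conditions of Lemma \ref{hide} with all $N_l=1$. For $c\in[1,k-1]$ and small $\eta$, concavity and $I(Z_k;Z_{1:k-1})>0$ give
\[
H(Z_{1:c})\ge\tfrac c{k-1}H(Z_{1:k-1})>c\rho.
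\]
The function $H(Y,Z_{1:c})-\rho_0-c\rho$ is concave in $c\in[0,k-1]$. At $\eta=0$, its end values are $I(Y;Z_{1:k})$ and $I(Z_k;Y,Z_{1:k-1})$. By \eqref{bigk}, it exceeds $R'_S$ throughout when $\eta$ is small. Thus Lemma \ref{hide} applies. The complement of $\mathcal G_i$ contributes at most $\Pr\{\mathcal G_i^c\}\log M_S$ to \eqref{def}, so the mean of \eqref{def} is exponentially small.

Only $(\phi_0,\psi)$ must be fixed in advance. It enters through the tail error probability and the divergence $\Delta$, each averaged over the fresh maps. Neither quantity depends on $i$ or on the visiting sequence. Markov's inequality therefore gives one choice that works for all of them.\qed

\subsection{Converse Part}

Run an online system, with its parameter $k$, on $k-1$ randomly ordered rounds followed by one visit. The orders are independent of the keys, so averaging over them preserves \eqref{c7}. The result is a system with a public log in the sense of Definition \ref{def1}. By \eqref{r1}, \eqref{r4}, and data processing,
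\[
R_I+R_S\le\min\{I(Z_{1:k};U),\ I(Z_k;U,Z_{1:k-1})\}\le\min\{I(X;Y),I(X;Z)\}.
\]
This completes the proof.\qed

\section{Conclusions and Future Works}\label{sec7}

We determined the capacity regions of a discrete memoryless BIS that logs unlabeled visits. For conditionally i.i.d.\ probes arriving in rounds, the missing labels are accounted for by the function $a_k$, and publication of the log by one further inequality. Under the assumptions of Theorem \ref{th3}, the sum rate approaches the smaller of the two limits obtained by making one of the channels noiseless. This requires no labels, no prior on the visitors, and no secret storage.

We did not constrain the size of the log or what it reveals about the bio-data. The optimal trade-off under such constraints remains open. So does the exact region for fixed $k$ when the adversary learns the visiting orders.

\appendices
\section{Proof of Lemma \ref{rates}}\label{apA}

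We use two classical results.
\begin{itemize}
\item The Dilworth truncation of a submodular function is submodular \cite[Ch.~48]{S}. Since entropy is submodular, so is $\hat h$.
\item If $p$ is supermodular, $b$ is submodular, $p\le b$, and $p(\emptyset)=b(\emptyset)=0$, then some additive set function $r$ satisfies $p\le r\le b$. This is Frank's sandwich theorem \cite{F}.
\end{itemize}
By \eqref{gap}, $\hat h(\cV)=h(\cV)$. Let $p(\cE)$ and $b(\cE)$ be the lower and upper bounds in \eqref{sand}. They are supermodular and submodular, respectively, and vanish at $\emptyset$. Optimal partitions of $\cE$ and $\cV\setminus\cE$ together form a partition of $\cV$, which separates $0$ from $k$ if $0\in\cE$. Hence \eqref{gap} gives $p\le b$.

Put $r_0=p(\{0\})$. For $\cE\subseteq[1,k-1]$, define
\[
p'(\cE)=p(\cE\cup\{0\})-r_0,\qquad b'(\cE)=\min\{b(\cE),\ b(\cE\cup\{0\})-r_0\}.
\]
Both vanish at $\emptyset$, and $p'$ is supermodular. The function $b'$ is obtained by minimizing the submodular function $b(\cE)-r_0\mathbf 1\{0\in\cE\}$ over one coordinate, so it is submodular. Subadditivity gives
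\[
p'(\cE)=\hat h([1,k])-\hat h([1,k]\setminus\cE)\le\hat h(\cE)=b(\cE).
\]
Together with $p\le b$, this shows $p'\le b'$. The sandwich theorem yields $r_1,\dots,r_{k-1}$ with $p'\le r\le b'$. Supermodularity gives $p'(\cE)\ge p(\cE)$, so \eqref{sand} holds both for sets containing $0$ and for the others. Finally, $r_l\ge p(\{l\})\ge h(\cV)-h(\cV\setminus\{l\})\ge0$.\qed

\section{Proofs of Lemmas \ref{count} and \ref{hide}}\label{apB}

For Lemma \ref{count}, there are at most $|\cT|$ choices of $z^n_\cV$ and at most $M^{|\cP|-1+|\cV\setminus\cD|}$ choices of indices. Different blocks belong to different individuals. Hence the equalities $z^n_l=Z^n_{l,i_l}$, $l\in\cD$, hold with probability at most $\prod_{\cC\in\cP}2^{-n(H(Z_\cC)-\epsilon)}$. Now condition on the sources and the coins. For $l\notin\cD$, the entry $E_{l,i_l}$ is either a dummy or the value of $\phi_l$ at a point other than $z^n_l$. It equals $\phi_l(z^n_l)$ with probability $1/K_l$, independently for different $l$. Multiplying these factors and using $|\cP|\le k+1$ proves the bound.\qed

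For Lemma \ref{hide}, the density of the lists $\mathbf e=(e_{l,t})$ with respect to the uniform law is
\[
\Lambda(\mathbf e)=\sum_{z^n}P(z^n)\prod_l\Big(\frac{K_l}{N_l}\sum_{t=1}^{N_l}\mathbf 1\{\phi_l(z^n_l)=e_{l,t}\}\Big).
\]
We have $\E\Delta=\E\log\Lambda$, where $\Lambda$ is evaluated at the actual lists. Condition on the sources and the positions, and average over the maps and the filler symbols. For fixed $z^n$, the factors are independent. The $l$th has mean $1$ if $z^n_l\ne Z^n_l$, and mean $(K_l+N_l-1)/N_l$ otherwise. Thus the conditional mean of $\Lambda$ is at most
\[
\sum_{z^n}P(z^n)\prod_l\Big(1+\frac{K_l}{N_l}\mathbf 1\{z^n_l=Z^n_l\}\Big)
=1+\sum_{\cD\ne\emptyset}P(Z^n_\cD)\prod_{l\in\cD}\frac{K_l}{N_l}.
\]
Jensen's inequality gives \eqref{kl}. Under the stated condition, the logarithm is $O(2^{-n\gamma/2})$ on the typical set with $\epsilon=\gamma/2$. It is $O(n)$ on the complement, whose probability is exponentially small.\qed

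\section{Proof of Lemma \ref{sym}}\label{apC}

By exchangeability, $u(c)=H(Z_{1:c})-R$ and $v(c)=H(Z_{0:c})-R$ are concave in $c$. Consider a partition with $s\ge1$ blocks not containing $0$. Its value is $v(c_0)+\sum_{j=1}^su(c_j)$, where $c_0\ge0$, $c_1,\dots,c_s\ge1$, and $\sum_{j=0}^s c_j=k$. A concave function on this simplex is minimized at a vertex. So the minimum for given $s$ is one of
\[
\alpha(s)=v(k-s)+su(1),\qquad\beta(s)=v(0)+u(k-s+1)+(s-1)u(1).
\]
Both are concave in $s$, so only $s=1$ and $s=k$ matter. We have
\begin{align*}
\alpha(1)-h(\cV)&=I(Z_k;Z_{0:k-1})-R,\\
\beta(1)-h(\cV)&=I(Z_0;Z_{1:k})-R,\\
\alpha(k)-h(\cV)=\beta(k)-h(\cV)&=I(Z_0;Z_{1:k})+\Gamma_k-kR.
\end{align*}
This proves the formula for the minimum. The function $\alpha$ is concave on $[0,k]$ and $\alpha(0)=h(\cV)$. Hence $\alpha(k)>h(\cV)$ implies $\alpha(1)>h(\cV)$, which is the last claim. The same argument without the element $0$ gives $\hat h([1,k])=\min\{u(k),ku(1)\}=H(Z_{1:k})-a_k(R)$.\qed

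\section{Proof of Lemma \ref{quant}}\label{apD}

By the covering and conditional typicality lemmas \cite{EK}, for large $b$ there is a function $Q$ of $Y^b$ with at most $2^{b(I(U;Y)+\xi/2)}$ values in $\mathcal U^b$ such that $(Q,X^b,Y^b,Z^b_{1:k})$ is strongly typical with probability tending to one. For a small enough typicality parameter, counting conditionally typical sequences gives
\[
H(\Omega^b|Q)\le b(H(\Omega|U)+\xi/2),\qquad H(Y^b|Q,\Omega^b)\le b(H(Y|U,\Omega)+\xi/2).
\]
The first inequality gives the lower bound on $I(Q;\Omega^b)$. The second, with $U-Y-\Omega$, gives
\[
I(Q;\Omega^b)=H(Q)-I(Q;Y^b|\Omega^b)\le b\big(I(U;Y)-I(U;Y|\Omega)+\xi\big)=b(I(U;\Omega)+\xi),
\]
which is the upper bound.\qed

\section{Proof of Lemma \ref{single}}\label{apE}

In this appendix, write $G=Z_{1:k-1}$ and $Z=Z_k$, and let subscripts denote time. Let $G^{\setminus t}$ be $G^n$ without its $t$th letter, and define
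\[
U_t=(Q,X^{t-1},G_{t+1}^n).
\]
This is a function of $Y_t$ and of letters at other times, so $U_t-Y_t-(X_t,G_t,Z_t)$. By the chain rule and independence over time,
\begin{align}
I(Q;G^n)&=\sum_tI(Q,G^n_{t+1};G_t)\le\sum_tI(U_t;G_t),\label{s1}\\
I(Q;Z^n|G^n)&=\sum_tI(Q,Z^{t-1},G^{\setminus t};Z_t|G_t)\le\sum_tI(U_t;Z_t|G_t),\label{s2}\\
I(Q;\Omega^n|G^n)&=\sum_tI(Q,\Omega^{t-1},G^{\setminus t};\Omega_t|G_t)\ge\sum_tI(U_t;\Omega_t|G_t).\label{s3}
\end{align}
For \eqref{s2}, adjoin $X^{t-1}$ and then drop $(Z^{t-1},G^{t-1})$, which is independent of all the other variables given $X^{t-1}$. For $\Omega=X$, \eqref{s3} follows by dropping $G^{t-1}$. For $\Omega=Y$, first adjoin $X^{t-1}$. This changes nothing, because given $(Y^{t-1},G^{t-1})$ it is independent of $Q$ and of all letters at times $t,\dots,n$. Then drop $(Y^{t-1},G^{t-1})$.

Let $T$ be uniform on $[1,n]$ and independent of the sources, and put $U=(U_T,T)$. Adding \eqref{s1} and \eqref{s2} gives the first claim. Adding $nI(Z;G)$ to \eqref{s2} gives the second. Since $Q-\Omega^n-(G^n,Z^n)$ and $U-\Omega-(G,Z)$, subtracting \eqref{s2} from \eqref{s3} gives the third.

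Finally, the support lemma \cite[Appendix C]{EK} preserves $P_Y$, $H(Y|U)$, $H(X|U)$, $H(G|U)$, and $H(G,Z|U)$ with $|\mathcal U|\le|\mathcal Y|+3$.\qed

\end{document}
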